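# The Price of an Unknown Outcome Regression in Propensity Score Analysis: An Exact Bound for Linear Effects and Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Propensity score analysis gives root-$n$ inference without a model for the outcome regression. When that regression cannot be estimated consistently, however, the usual efficiency bound is out of reach. We find the bound that replaces it when the causal effect is linear in a fixed number of variables, the errors are Gaussian with variance $\sigma^2$, and the propensity score is known. The outcome regression may range over any star-shaped class that is bounded in mean square. For a constant effect and a constant propensity score, the asymptotic minimax variance is the usual bound divided by $1-R/\sigma^2$, where $R$ is the minimax in-sample risk of denoising the regression. A weighted version covers the general case, and also gives the best power of one-sided tests and the shortest length of confidence intervals. The proof converts any estimator of the effect into a denoiser, and any denoisers into an estimator of the effect. This estimator remains asymptotically normal with non-Gaussian errors, provided that treatment only shifts the outcome distribution, and it yields selective confidence intervals after the Lasso. With two treatments, the bound is unchanged if the propensity score follows an unknown logistic model of fixed dimension.

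## 1. Introduction

A known propensity score permits inference on a causal effect with no model for the regression of the outcome on the confounders. Ninomiya, Umezu and Takeuchi (2021) build their selective inference on this property, in contrast to Zhao, Small and Ertefaie (2022), who estimate the regression nonparametrically. Yet the regression comes back in their confidence intervals, which use averages over neighboring units and rely on Lipschitz continuity. With high-dimensional confounders there may be no close neighbors, and no consistent estimator of the regression at all. Robins and Ritov (1997) argued that asymptotic theory should then be uniform over the regression. This raises a basic question: given what is known about the outcome regression, exactly how precise can propensity score analysis be?

To describe the answer, consider the simplest case,

$$
Y_i=f_i+(T_i-e)\beta+\varepsilon_i\qquad(1\le i\le n).
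$$

The assignments $T_i$ are independent Bernoulli variables with known mean $e$, the errors are independent ${\rm N}(0,\sigma^2)$, and $f_i$ is the conditional mean of $Y_i$ given the confounders. We know that $\beta$ is bounded and that $f=(f_1,\ldots,f_n)'$ belongs to a set $\mathcal F$. Now consider a problem with no treatment in it, the recovery of $f$ from $f+\varepsilon$, and let

$$
R=\inf_d\sup_{f\in\mathcal F}\frac1n{\rm E}\|d(f+\varepsilon)-f\|^2 .
$$

We prove that if $\mathcal F$ is star-shaped and bounded in mean square, then

$$
\inf_{\hat\beta}\sup_{f,\beta}\,n{\rm E}(\hat\beta-\beta)^2=\frac{\sigma^2}{e(1-e)}\cdot\frac1{1-R/\sigma^2}+o(1).\tag{1}
$$

The first factor is the classical bound (Chamberlain 1992; Robins, Mark and Newey 1992), and the second is the price of not knowing $f$. Star-shaped classes include all convex classes, as well as sparse regressions or neural networks of bounded norm. No smoothness or entropy condition is needed. Our general result allows unequal propensity scores, several treatments and a fixed number of effect modifiers, and it covers tests and intervals as well.

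Several earlier works study this regime. Wager et al. (2016) and Katsevich and Ramdas (2022) express the precision of given procedures through the prediction error of a fitted regression. Wang and Janson (2020) and Bellec and Zhang (2023) obtain exact powers or variances for particular statistics in high-dimensional linear models. Mou, Wainwright and Bartlett (2022) prove upper and lower bounds for general classes and unrestricted effects, but without sharp constants. Sudijono, Dobriban and Tchetgen Tchetgen (2026) give sharp minimax results for binary potential outcomes. To our knowledge, no exact formula such as (1) has been available for general classes. Note that $R$ is an in-sample risk. In fact, we show that cross-fitted adjustment can miss the bound by a factor approaching $\pi^2$.

We use several known ideas. The lower bound in (1) is a constructive form of Brown's (1971) identity combined with the van Trees inequality (Gill and Levit 1995). Fitting residuals without the assignments follows Rosenbaum (2002) and Liu et al. (2022). Assessing a fit by perturbing its input follows Stein (1981) and Ye (1998), and we combine estimating equations as in Hansen (1982). The difficulty is that a denoiser for an arbitrary class need not be stable, and its loss need not concentrate. We handle instability by conditioning on adjusted outcomes and leaving the assignments random, which reverses the order used by Ninomiya et al. (2021). We handle the lack of concentration by showing that a denoiser which succeeds occasionally can be made to succeed almost always.

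Section 2 introduces the model and two lemmas on denoising. Section 3 derives the two conversions and the efficiency bound, with each result stated after the argument that proves it. Section 4 evaluates the bound in examples. Section 5 treats selective inference and unknown propensity scores, and Section 6 concludes.

## 2. Preparation

### 2.1 Causal inference model

We condition throughout on the confounders $X_1,\ldots,X_n$, whose dimension is unrestricted. The model is

$$
Y=f+\Xi\beta+\varepsilon,\qquad\beta\in\mathbb R^k,\tag{2}
$$

where $\Xi$ has rows $\xi_i'$. With two treatments, propensity scores $e_i$ and causal effect $x_i'\beta$, where $x_i$ is a function of $X_i$, we take $\xi_i=(T_i-e_i)x_i$. With several treatments, $\xi_i$ stacks these vectors over all treatments except a reference one. Thus (2) is the model of Ninomiya et al. (2021) with linear effects, written so that $f_i={\rm E}(Y_i\mid X_i)$.

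Fix $k$, $\sigma>0$ and $B\ge1$. Everything else may depend on $n$. Put $\Gamma_i={\rm E}\xi_i\xi_i'$ and $\Gamma=n^{-1}\sum_i\Gamma_i$. We use two conditions.

**(A1)** The $\xi_i$ are independent with known distributions, ${\rm E}\xi_i=0$, $\|\xi_i\|\le B$, $\Gamma\succeq B^{-1}I$ and $\|\beta\|\le B$.

**(A2)** The error $\varepsilon\sim{\rm N}(0,\sigma^2I)$ is independent of $\Xi$, and $f$ belongs to a nonempty set $\mathcal F\subset\{f:\|f\|^2\le nB^2\}$.

We call $\mathcal F$ *star-shaped* if it contains the segments from some fixed $f_0$ to all of its points. The letters $c$ and $u$ denote unit vectors in $\mathbb R^k$, $\mathsf N$ denotes a standard normal vector, and $z_\alpha=\Phi^{-1}(1-\alpha)$. We set

$$
M=\log n,\quad a=M^{-1/4},\quad K=\lceil n^{1/100}\rceil,\quad\sigma_-^2=\sigma^2-a^2,\quad\sigma_+^2=\sigma^2+2a^2 .
$$

Constants $C$ depend only on the fixed quantities, and $n$ is assumed to exceed such a constant. We write $\tilde O(x)$ for a quantity bounded in norm by $CM^Cx$. A probability is *negligible* if it is $O(M^{-D})$ for every fixed $D$. All bounds are uniform over $\mathcal F$, $f$, $\beta$ and the distributions of the $\xi_i$.

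### 2.2 Denoising

For a direction $u$, put $w_i=u'\Gamma_iu$ and $\langle y,\tilde y\rangle_u=n^{-1}\sum_iw_iy_i\tilde y_i$, with seminorm $\|\cdot\|_u$. A *denoiser* is a measurable map $d:\mathbb R^n\to\mathbb R^n$, which may depend on the confounders. Its risk at noise level $s$ is $\rho_s(d,f,u)={\rm E}\|d(f+s\mathsf N)-f\|_u^2$. Define

$$
R_s(u)=\inf_d\sup_{f\in\mathcal F}\rho_s(d,f,u),\qquad J_s(u)=\frac{s^2u'\Gamma u-R_s(u)}{s^4},\qquad V_s(c)=\sup_u\frac{(c'u)^2}{J_s(u)}.\tag{3}
$$

We will show that $V_\sigma(c)$ is the efficiency bound for $c'\beta$. Below, all noise levels lie in $[\sigma/2,2\sigma]$.

The denoiser $d(y)=\lambda y$ has risk at most $\lambda^2s^2u'\Gamma u+(1-\lambda)^2B^4$. Minimizing over $\lambda$ gives

$$
\frac{(u'\Gamma u)^2}{s^2u'\Gamma u+B^4}\le J_s(u)\le\frac{u'\Gamma u}{s^2}.
$$

By Jensen's inequality, randomization does not help a denoiser. Since noise can always be added, $R_s$ is nondecreasing in $s$. If $\mathcal F$ is star-shaped and $s\ge\tilde s$, we can shrink the data toward $f_0$ by the factor $\tilde s/s$, denoise, and expand again. Hence $R_{\tilde s}\le R_s\le(s/\tilde s)^2R_{\tilde s}$. These inequalities prove the first lemma.

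**Lemma 1.** Under (A1) and (A2), $J_s(u)$ and $V_s(c)$ lie in $[1/C,C]$. If $\mathcal F$ is star-shaped, then $|V_s(c)-V_\sigma(c)|\le C|s-\sigma|$.

The *residual map* $g(y)$ of $d$ is $y-d(y)$ with each coordinate truncated to $[-M,M]$. We call $y-g(y)$ the *truncated denoiser*. If $y=f+\nu$, then $|g_i(y)-\nu_i|$ is at most $|d_i(y)-f_i|$ when $|\nu_i|\le M$, and at most $2|\nu_i|$ otherwise. Truncation therefore increases the risk by at most $1/n$. The truncated risk is a quadratic form in $u$ of norm at most $CM^2$, so

$$
|R_s(u)-R_s(u_0)|\le CM^2\|u-u_0\|+1/n.\tag{4}
$$

Next we run a denoiser repeatedly on perturbed data. Fix $f\in\mathbb R^n$ and a map $g:\mathbb R^n\to[-M,M]^n$, which may use fresh randomness at each call. Let $\nu_0\sim{\rm N}(0,s_0^2I)$ and $\omega_1,\ldots,\omega_K\sim{\rm N}(0,I)$ be independent. Put $s^2=s_0^2+a^2$, $\nu_r=\nu_0+a\omega_r$, $g^r=g(f+\nu_r)$, and

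$$
\ell_r(u)=\|g^r-\nu_r\|_u^2,\qquad Q_r(u)=\frac{2s^2}a\langle g^r,\omega_r\rangle_u-\|g^r\|_u^2.
$$

Here $\ell_r$ is the loss of the $r$-th run, and $Q_r$ can be computed without knowing $f$. They satisfy

$$
Q_r(u)+\ell_r(u)-s^2u'\Gamma u=2\langle g^r,s^2\omega_r/a-\nu_r\rangle_u+\{\|\nu_r\|_u^2-s^2u'\Gamma u\}.\tag{5}
$$

Given $\nu_r$ and $g^r$, the coordinates of $s^2\omega_r/a-\nu_r$ are independent centered Gaussians of variance at most $s^4/a^2$. As a quadratic form in $u$, the first term on the right thus has conditionally Gaussian entries with standard deviation $\tilde O(n^{-1/2})$. The second term is an average of independent centered subexponential variables. So both terms are small with high probability.

We also claim that occasional success is enough. Suppose that ${\rm P}\{\ell_1(u)\le b\}\ge M^{-3}$, and let $\psi(y)={\rm P}\{\ell_1(u)\le b\mid\nu_0=y\}$. The set $S=\{\psi\ge M^{-3}/2\}$ has ${\rm P}(\nu_0\in S)\ge M^{-3}/2$. Maurey's (1991) inequality states that

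$$
{\rm E}\exp\{{\rm dist}(\nu_0,S)^2/(4s_0^2)\}\le1/{\rm P}(\nu_0\in S).
$$

With $t^2=M^{1/2}/200$, the probability of ${\rm dist}(\nu_0,S)\ge t$ is therefore negligible. If $y_0\in S$ and $\|y-y_0\|\le t$, the Cauchy–Schwarz inequality for the likelihood ratio of ${\rm N}(y_0,a^2I)$ to ${\rm N}(y,a^2I)$ gives

$$
\psi(y)\ge\psi(y_0)^2e^{-t^2/a^2}\ge n^{-1/200}/(4M^6).
$$

Given such a value of $\nu_0$, the $K$ runs are independent, and all of them fail with probability at most $\exp\{-n^{1/200}/(4M^6)\}$. We have proved the following.

**Lemma 2.** Assume (A1).

(i) With probability at least $1-n^{-2}$, the quantity (5) is at most $n^{-1/3}$ in absolute value for all $r$ and $u$.

(ii) If ${\rm P}\{\ell_1(u)\le b\}\ge M^{-3}$, then ${\rm P}\{\min_r\ell_r(u)>b\}$ is negligible.

## 3. Main result

### 3.1 From an estimator to a denoiser

Let $\hat\theta(\Xi,Y)$ be any estimator, possibly randomized, such that

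$$
n{\rm E}(\hat\theta-c'\beta)^2\le v\qquad\text{for all }f\in\mathcal F,\ \|\beta\|\le B,\tag{6}
$$

where $0<v<\infty$. Fix $u$ with $c'u\ge0$. To denoise a vector $y$, we simulate an experiment on top of it. Draw a fresh $\Xi$, draw $t$ from the density $q(t)=\cos^2(\pi t/2)$ on $[-1,1]$, and let $\Delta=\hat\theta(\Xi,y+t\Xi u)-tc'u$. With ${\rm E}^*$ denoting expectation over the simulation, put

$$
g_i(y)=\frac n{w_i}{\rm E}^*\{(\xi_i'u)\Delta\},
$$

and put $g_i=0$ if $w_i=0$. By (6), this is defined for almost every $y$. The variables $\xi_i'u/\sqrt{w_i}$ are orthonormal, so Bessel's inequality gives $\|g(y)\|_u^2\le n{\rm E}^*\Delta^2$. Hence ${\rm E}\|g(f+\varepsilon)\|_u^2\le v$.

Let $b(t)$ be the bias of $\hat\theta$ at $\beta=tu$, so that $|b(t)|\le\sqrt{v/n}$. The score for $t$ is $\varepsilon'\Xi u/\sigma^2$. By (6) and Fubini's theorem, $b$ is absolutely continuous, and for $y=f+\varepsilon$ we have $c'u+\dot b(t)={\rm E}(\Delta\,\varepsilon'\Xi u\mid t)/\sigma^2$. Integration by parts and $\int|\dot q|=2$ give

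$$
{\rm E}\langle g(f+\varepsilon),\varepsilon\rangle_u=\sigma^2\Big(c'u-\int b\dot q\Big)\ge\sigma^2\big(c'u-2\sqrt{v/n}\big).
$$

Put $\kappa=(c'u-2\sqrt{v/n})_+$ and $d(y)=y-(\sigma^2\kappa/v)g(y)$. Expanding ${\rm E}\|\varepsilon-(\sigma^2\kappa/v)g\|_u^2$ proves the first theorem.

**Theorem 1.** Assume (A1), (A2) and (6), and let $c'u\ge0$. For every $n$ and every $f\in\mathcal F$,

$$
\rho_\sigma(d,f,u)\le\sigma^2u'\Gamma u-\sigma^4\kappa^2/v.
$$

Consequently $J_\sigma(u)\ge\kappa^2/v$, and $v\ge(c'u)^2/\{\sqrt{J_\sigma(u)}+2/\sqrt n\}^2$.

A precise estimator of the effect therefore contains an accurate estimator of the outcome regression, even if it was designed without one.

### 3.2 From denoisers to an estimator

Let $d_1,\ldots,d_L$ be a library of arbitrary denoisers, with $d_1\equiv0$ and $L\le K$, and let $g_1,\ldots,g_L$ be their residual maps. Generate independent standard normal vectors $\zeta_1,\zeta_2\in\mathbb R^k$ and $\omega_0,\ldots,\omega_K\in\mathbb R^n$. First remove a rough estimate of the effect:

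$$
\check\beta=(n\Gamma)^{-1}\Xi'Y,\qquad\tilde\beta=\check\beta+n^{-1/3}\zeta_1,\qquad Z=Y-\Xi\tilde\beta+a\omega_0.
$$

For each pair $j=(l,r)$ with $1\le l\le L$ and $1\le r\le K$, compute $g^j=g_l(Z+a\omega_r)$ and

$$
U_j=\frac1n\sum_ig_i^j\xi_i,\qquad\hat D_j=\frac1{an}\sum_ig_i^j\omega_{ri}\Gamma_i,\qquad\Omega_{j\tilde j}=\frac1n\sum_ig_i^jg_i^{\tilde j}\Gamma_i.
$$

Stack these blocks into $U$, $\hat D$ and $\Omega$, and set

$$
\hat I=\hat D'(\Omega+a^2I)^{-1}\hat D,\qquad A=(\Omega+a^2I)^{-1}\hat D\hat I^{-1}.
$$

If $\lambda_{\min}(\hat I)<a$, set $A=0$ instead. The estimator and its estimated variance are

$$
\hat\beta=\tilde\beta+A'U+an^{-1/2}\zeta_2,\qquad\hat\Sigma=A'\Omega A+a^2I.\tag{7}
$$

When $\lambda_{\min}(\hat I)\ge a$, we have $A'(\Omega+a^2I)A=\hat I^{-1}$, and

$$
A'\hat D=I,\qquad\|A\|^2\le a^{-3},\qquad\hat\Sigma\preceq\hat I^{-1}+a^2I.\tag{8}
$$

We will also use

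$$
u'\hat Iu=\max_\vartheta\{2\vartheta'\hat Du-\vartheta'(\Omega+a^2I)\vartheta\}.\tag{9}
$$

Steps (a)–(c) below prove asymptotic normality without (A2). We assume only that $Y^\circ=Y-\Xi\beta$ is independent of $\Xi$, and we condition on a value with $\|Y^\circ\|^2\le nB_1^2$, where $B_1$ is fixed. Step (d) bounds the variance.

**(a) The rough estimate is almost independent of the data.** We have

$$
\check\beta-\beta=(n\Gamma)^{-1}\sum_i\{\xi_iY_i^\circ+(\xi_i\xi_i'-\Gamma_i)\beta\}.
$$

The summands are independent and centered, so

$$
{\rm E}(\|\check\beta-\beta\|^4\mid Y^\circ)\le Cn^{-2}(1+\|Y^\circ\|^2/n)^2.\tag{10}
$$

The total variation distance between ${\rm N}(\check\beta,n^{-2/3}I)$ and ${\rm N}(\beta,n^{-2/3}I)$ is at most $n^{1/3}\|\check\beta-\beta\|$. At a cost of $O(n^{-1/6})$ in the joint law, we may thus assume that $\delta=\beta-\tilde\beta$ is ${\rm N}(0,n^{-2/3}I)$ and independent of the data. We condition on a value with $\|\delta\|\le Mn^{-1/3}$, which excludes probability $O(1/n)$. Now $Z=Y^\circ+\Xi\delta+a\omega_0$.

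**(b) The remaining effect is almost invisible in $Z$.** Put $\omega^*=(Z-Y^\circ)/a$. Its coordinates are independent. If $\bar\xi_i$ is an independent copy of $\xi_i$, the chi-squared divergence of the law of $\omega_i^*$ from ${\rm N}(0,1)$ is

$$
{\rm E}\exp\{(\xi_i'\delta)(\bar\xi_i'\delta)/a^2\}-1\le B^4\|\delta\|^4/a^4,
$$

because the linear term has mean zero. The law of $\omega^*$ is therefore within $\tilde O(n^{-1/6})$ of ${\rm N}(0,I)$ in total variation. By the *reference law* we mean the law under which $\omega^*$ is exactly standard normal and independent of $Y^\circ,\omega_1,\ldots,\omega_K$.

Define $D$ like $\hat D$, with the factor $\omega_i^*$ in place of $\omega_{ri}$. We claim that

$$
\max_i|\omega_i^*|\le M,\qquad\|\hat D-D\|=\tilde O(Kn^{-1/2}),\qquad\lambda_{\min}(\hat I)\ge1/C\tag{11}
$$

with probability $1-\tilde O(n^{-1/6})$. It suffices to work under the reference law, where the first bound is immediate. For the second, $g^j$ is a function of $\omega^*+\omega_r$, which is independent of $\omega_r-\omega^*$. Each entry of $\hat D-D$ is thus conditionally a centered Gaussian with standard deviation $\tilde O(n^{-1/2})$, and there are at most $k^2K^2$ entries.

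For the third bound take $j=(1,1)$. Gaussian integration by parts gives

$$
{\rm E}(g_i^j\omega_{1i})/a={\rm P}\{|Y_i^\circ+a(\omega_i^*+\omega_{1i})|<M\}.
$$

This is $1-o(1)$ except for the at most $4nB_1^2/M^2$ units with $|Y_i^\circ|>M/2$. The summands of $\hat D_j$ are independent. By Chebyshev's inequality, $\hat D_j\succeq\Gamma/2$ and $\Omega_{jj}\preceq CI$ with probability $1-\tilde O(1/n)$. In (9), take $\vartheta$ to be a small constant multiple of $u$ in block $j$ and zero elsewhere. This proves (11).

**(c) Given $Z$, the assignments are still independent.** Let $\mathcal G$ be generated by $Y^\circ,\delta,Z,\omega_1,\ldots,\omega_K$. The $g^j$, $A$, $\hat\Sigma$ and the event (11) are $\mathcal G$-measurable, however irregular the denoisers are. Given $\mathcal G$, the $\xi_i$ are independent, with densities relative to their original laws proportional to

$$
\exp\{\omega_i^*\xi_i'\delta/a-(\xi_i'\delta)^2/(2a^2)\}.
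$$

On (11) the exponent is $\tilde O(n^{-1/3})$, so

$$
{\rm E}(\xi_i\mid\mathcal G)=\omega_i^*\Gamma_i\delta/a+\tilde O(n^{-2/3}),\qquad{\rm Cov}(\xi_i\mid\mathcal G)=\Gamma_i+\tilde O(n^{-1/3}).\tag{12}
$$

Write $A'U=n^{-1}\sum_iG_i\xi_i$, where $G_i=\sum_jg_i^jA_j'$ has norm at most $MK\|A\|=\tilde O(K)$. From (8), (11) and (12),

$$
{\rm E}(A'U\mid\mathcal G)=A'D\delta+\tilde O(Kn^{-2/3})=\delta+\tilde O(Kn^{-2/3}).
$$

Given $\mathcal G$, the vector $\sqrt n(A'U-\delta)$ is therefore a sum of independent terms with mean $\tilde O(Kn^{-1/6})$ and covariance $A'\Omega A+\tilde O(K^2n^{-1/3})$. Their third absolute central moments sum to $\tilde O(K^3n^{-1/2})$.

For any Borel set $S$, the function $x\mapsto{\rm P}(x+a\zeta_2\in S)$ has derivatives up to order three bounded by $Ca^{-3}$. Lindeberg's replacement argument applied to this function gives, on (11),

$$
\sup_S\big|{\rm P}\{\sqrt n(\hat\beta-\beta)\in S\mid\mathcal G\}-{\rm N}(0,\hat\Sigma)(S)\big|=\tilde O(Kn^{-1/6})\le Cn^{-1/7}.
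$$

**(d) The variance is controlled by the denoising risk.** Now assume (A2). With $B_1=B+2\sigma$, the bound on $Y^\circ$ fails with exponentially small probability. By (a) and (b) we may work under the reference law, without conditioning on $Y^\circ$. Then $Z+a\omega_r=f+\nu_r$ in the setting of Lemma 2, with $\nu_0=\varepsilon+a\omega^*$ and $s=\sigma_+$. Write $\ell_{lr}$ and $Q_{lr}$ for the quantities belonging to $g_l$.

In (9), take $\vartheta=u/s^2$ in block $(l,r)$ and zero elsewhere. Lemma 2(i) gives, for all $l$, $r$ and $u$,

$$
s^4u'\hat Iu\ge Q_{lr}(u)-a^2\ge s^2u'\Gamma u-\ell_{lr}(u)-Ca.\tag{13}
$$

Let $\mathcal U$ be an $M^{-3}$-net of the unit sphere with $O(M^{3k})$ points. For $u_0\in\mathcal U$, choose the $l$ that minimizes ${\rm E}\ell_{l1}(u_0)$. This expectation is at most $CM^2$, so Markov's inequality gives

$$
{\rm P}\{\ell_{l1}(u_0)\le{\rm E}\ell_{l1}(u_0)+a\}\ge a/(CM^2)\ge M^{-3}.
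$$

By Lemma 2(ii) and a union bound, some run meets this inequality at each $u_0$, except with negligible probability. We may also assume $\max_{r,i}|\nu_{ri}|\le M$, so that the quadratic forms $\ell_{lr}$ have norm at most $CM^2$. Passing from the net to the sphere, and recalling the effect of truncation, we get

$$
\min_{l,r}\ell_{lr}(u)\le\min_l\rho_s(d_l,f,u)+Ca\qquad\text{for all }u.
$$

Together with (13), this completes the proof of the second theorem.

**Theorem 2.** Assume (A1), and define (7) from any library with $d_1\equiv0$ and $L\le K$.

(i) Let $Y^\circ=Y-\Xi\beta$ be any fixed or random vector independent of $\Xi$. The total variation distance between the laws of $(\sqrt n(\hat\beta-\beta),\hat\Sigma)$ and $(\hat\Sigma^{1/2}\mathsf N,\hat\Sigma)$, with $\mathsf N$ independent of $\hat\Sigma$, is at most

$$
\epsilon_n=Cn^{-1/7}+{\rm P}(\|Y^\circ\|^2>nB_1^2),
$$

where $C$ depends only on $k$, $B$ and $B_1$.

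(ii) Under (A2), except with negligible probability, $\hat\Sigma\preceq\hat I^{-1}+a^2I$ and

$$
u'\hat Iu\ge\frac{\sigma_+^2u'\Gamma u-\min_l\rho_{\sigma_+}(d_l,f,u)}{\sigma_+^4}-Ca\qquad\text{for all }u.
$$

Part (ii) involves the risk at the true $f$. The estimator thus adapts to the best member of the library in each direction, and it uses the denoisers only by calling them.

### 3.3 A least favorable prior for tests

Theorem 1 concerns squared error and does not give sharp constants for tests or intervals. For these, fix $u$ and abbreviate $R=R_{\sigma_-}(u)$ and $J=J_{\sigma_-}(u)$. We construct a prior under which no test does better than it would in a Gaussian experiment with information $J$.

**(a) A prior under which denoising almost always fails.** We claim that some finitely supported prior $\Pi$ on $\mathcal F$ satisfies

$$
{\rm P}_\Pi\{\|g(f+\varepsilon)-\varepsilon\|_u^2\le R-3a\}\le3M^{-3}\tag{14}
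$$

for every randomized $g$ with values in $[-M,M]^n$.

Suppose not, and let $\mathcal F_0\subset\mathcal F$ be a finite Euclidean $1/n$-net. As $g$ varies, the vectors of success probabilities indexed by $\mathcal F_0$ form a convex set. By the finite-dimensional minimax theorem, a single randomized $g$ succeeds with probability at least $2M^{-3}$ at every point of $\mathcal F_0$. Moving $f$ by $1/n$ changes the law of $y=f+\varepsilon$ by $O(1/n)$, and changes $\|g(y)-(y-f)\|_u$ by $O(n^{-3/2})$. So at every $f\in\mathcal F$, the loss is at most $R-2a$ with probability at least $M^{-3}$.

Given data at noise level $s_0=\sigma_-$, perform the runs of Lemma 2, for which $s=\sigma$. Output $f+\nu_r-g^r$ for the $r$ that maximizes $Q_r(u)$. By Lemma 2, its loss is at most $R-2a+2n^{-1/3}$, except with negligible probability. The loss has second moment $O(M^4)$, so its mean is at most $R-a$ throughout $\mathcal F$. This contradicts the definition of $R$ and proves (14).

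**(b) The predictable part of the error is small.** Draw $f$ from $\Pi$ and let $\beta=0$, so that $Y=f+\varepsilon$ is independent of $\Xi$. In the vectors below we omit coordinates with $w_i=0$, for which $\xi_i'u=0$. Let $\bar\varepsilon=\varepsilon$ if $\|\varepsilon\|_\infty\le M^{2/3}$ and $\|\varepsilon\|_u\le2\sigma B$, and let $\bar\varepsilon=0$ otherwise. Then ${\rm P}(\bar\varepsilon\ne\varepsilon)\to0$.

The operator $x\mapsto{\rm E}(\bar\varepsilon\langle\bar\varepsilon,x\rangle_u\mid Y)$ is positive semidefinite for $\langle\cdot,\cdot\rangle_u$, with trace at most $C$. Fix $\eta>0$, and let $P$ project orthogonally onto its eigenspaces with eigenvalue at least $\eta$. The rank of $P$ is at most $C/\eta$. By the eigenvalue equation, each of these unit eigenvectors has supremum norm at most $M^{2/3}/\sqrt\eta$. For large $n$, the ball of radius $2\sigma B$ in the range of $P$ therefore lies in $[-M,M]^n$.

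Let $g(Y)$ be a uniformly chosen point of an $\eta$-net of this ball, of size bounded in $n$. With conditional probability bounded below, it lies within $\eta$ of $P\bar\varepsilon$. If also $\bar\varepsilon=\varepsilon$, then

$$
\|g(Y)-\varepsilon\|_u^2\le\|\varepsilon\|_u^2-\|P\bar\varepsilon\|_u^2+\eta^2.
$$

Since $\|\varepsilon\|_u^2-R=\sigma^4J+o_{\rm P}(1)$, inequality (14) forces

$$
{\rm P}(\|P\bar\varepsilon\|_u^2>\sigma^4J+2\eta^2)\to0.\tag{15}
$$

**(c) Only the predictable part helps a test.** Consider $\beta=tu/\sqrt n$ with $t\ge0$ bounded, and put $\chi_i=t\xi_i'u/\sqrt n$. The likelihood ratio for $(f,\Xi,Y)$ is $\Lambda^*=\prod_i\exp\{(\chi_i\varepsilon_i-\chi_i^2/2)/\sigma^2\}$. Let $\Lambda(x)=\prod_i(1+\chi_ix_i/\sigma^2)$. Under $\beta=0$, direct calculation gives

$$
{\rm E}\{\Lambda^*-\Lambda(\varepsilon)\}^2=\prod_i{\rm E}e^{\chi_i^2/\sigma^2}-\prod_i(1+{\rm E}\chi_i^2/\sigma^2)=O(1/n).
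$$

As ${\rm E}\Lambda(\varepsilon)^2$ is bounded, it follows that ${\rm E}|\Lambda^*-\Lambda(\bar\varepsilon)|\to0$. For $x,\tilde x\in[-M,M]^n$ with bounded seminorms,

$$
{\rm E}_\Xi\Lambda(x)\Lambda(\tilde x)=\prod_i\Big(1+\frac{t^2w_ix_i\tilde x_i}{n\sigma^4}\Big)=e^{t^2\langle x,\tilde x\rangle_u/\sigma^4}+\tilde O(1/n).
$$

Take $x$ and $\tilde x$ to be conditionally independent copies of $\bar\varepsilon$ given $Y$. Using $\langle x,P\tilde x\rangle_u=\langle Px,P\tilde x\rangle_u$, we obtain

$$
\begin{aligned}
{\rm E}\Big[\big({\rm E}\{\Lambda(\bar\varepsilon)-\Lambda(P\bar\varepsilon)\mid\Xi,Y\}\big)^2\Big]
&={\rm E}\big(e^{t^2\langle x,\tilde x\rangle_u/\sigma^4}-e^{t^2\langle Px,P\tilde x\rangle_u/\sigma^4}\big)+o(1)\\
&\le C\,{\rm E}|\langle x-Px,\tilde x-P\tilde x\rangle_u|+o(1)\le C\sqrt\eta+o(1).
\end{aligned}
$$

The last step holds because the conditional second moment of this inner product is the sum of the squared eigenvalues below $\eta$, which is at most $C\eta$.

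Let $\phi(\Xi,Y)\in[0,1]$ be a test with ${\rm E}\phi=\alpha_n$. For each fixed $\lambda>0$, its power is therefore at most

$$
\lambda\alpha_n+{\rm E}\{\Lambda(P\bar\varepsilon)-\lambda\}_++C\eta^{1/4}+o(1).\tag{16}
$$

Given $(f,Y)$, the variable $\Lambda(P\bar\varepsilon)$ is a product of independent factors $1+y_i$. Here ${\rm E}y_i=0$, $y_i=\tilde O(n^{-1/2})$, and $\sum_i{\rm E}y_i^2=\mu^2$ with $\mu=t\|P\bar\varepsilon\|_u/\sigma^2$. By Taylor expansion and the central limit theorem, its logarithm is uniformly close in law to ${\rm N}(-\mu^2/2,\mu^2)$. Since ${\rm E}(\Lambda-\lambda)_+=1-{\rm E}\min(\Lambda,\lambda)$, the conditional expectation of the positive part in (16) is

$$
H_\lambda(\mu)+o(1),\qquad H_\lambda(\mu)={\rm E}(e^{\mu\mathsf N-\mu^2/2}-\lambda)_+.
$$

The function $H_\lambda$ is continuous, nondecreasing and at most one. The Neyman–Pearson lemma gives $\inf_\lambda\{\lambda\alpha+H_\lambda(\mu)\}=\Phi\{\Phi^{-1}(\alpha)+\mu\}$. Insert (15) into (16), and pass to subsequences along which $\alpha_n$, $t$ and $J$ converge. Then let $\eta\to0$ and minimize over $\lambda$. Finally, replacing $Y$ by $Y-\Xi\beta_0$ moves the null value to any $\beta_0$. This gives the next lemma.

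**Lemma 3.** Assume (A1) and (A2). For each $u$ there is a prior $\Pi$ on $\mathcal F$ with the following property. For any $\beta_0$ and bounded $t\ge0$, a test whose $\Pi$-average rejection probability at $\beta_0$ is $\alpha_n$ has $\Pi$-average power at $\beta_0+tu/\sqrt n$ at most

$$
\Phi\big\{\Phi^{-1}(\alpha_n)+t\sqrt{J_{\sigma_-}(u)}\big\}+o(1).
$$

### 3.4 The efficiency bound

We now match the upper and lower bounds. For each $u_0\in\mathcal U$, put into the library a truncated denoiser whose maximum risk at noise level $\sigma_+$ is at most $R_{\sigma_+}(u_0)+a$. This library has $O(M^{3k})\le K$ members. By (4), and the same Lipschitz bound for truncated risks,

$$
\min_l\rho_{\sigma_+}(d_l,f,u)\le R_{\sigma_+}(u)+Ca\qquad\text{for all }u\text{ and }f\in\mathcal F.
$$

Since $c'\hat I^{-1}c=\sup_u(c'u)^2/u'\hat Iu$, Theorem 2(ii) and Lemma 1 give, except with negligible probability,

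$$
c'\hat\Sigma c\le V_{\sigma_+}(c)+Ca\qquad\text{for all }c.\tag{17}
$$

By Theorem 2(i), Wald tests and intervals based on $(\hat\beta,\hat\Sigma/n)$ have the nominal asymptotic level. Inequality (17) bounds their power and length.

For squared error, let $\bar\beta=\hat\beta$ if $\sqrt n\|\hat\beta-\check\beta\|\le M$, and let $\bar\beta=\check\beta$ otherwise. Write $\hat\Delta,\check\Delta,\bar\Delta$ for the estimation errors multiplied by $\sqrt n$. Then

$$
(c'\bar\Delta)^2\le\min\{(c'\hat\Delta)^2,4M^2\}+4\|\check\Delta\|^2\,1\{\|\check\Delta\|>M\text{ or }\|\hat\Delta-\check\Delta\|>M\}.\tag{18}
$$

By Theorem 2(i) and (17), the first term has mean at most $V_{\sigma_+}(c)+o(1)$. The second has mean $o(1)$, by (10) and the tightness of $\hat\Delta$ and $\check\Delta$. The lower bound $V_\sigma(c)-o(1)$ follows from Theorem 1 and Lemma 1.

For the remaining lower bounds, choose $u$ with $c'u>0$ and $(c'u)^2/J_{\sigma_-}(u)\ge V_{\sigma_-}(c)-1/n$. By Lemma 1, $c'u\ge1/C$. Lemma 3 with the alternative $\beta=tu/(c'u\sqrt n)$ then bounds the power of any level-$\alpha$ test by $\Phi\{t/\sqrt{V_{\sigma_-}(c)}-z_\alpha\}+o(1)$.

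Finally, suppose that an interval has coverage at least $1-\alpha-o(1)$, where $\alpha\le1/2$, and length at most $\lambda_n/\sqrt n$ with probability $1-o(1)$. It suffices to consider subsequences with $\lambda_n\to\lambda<\infty$ and $V_{\sigma_-}(c)\to V$. Fix $\tilde\lambda>\lambda$ and an integer $m$, and put $\beta_j=j\tilde\lambda u/(c'u\sqrt n)$ for $0\le j\le m$.

Along a further subsequence, let $\alpha_j^+$ and $\alpha_j^-$ be the limiting probabilities under $(\Pi,\beta_j)$ that the interval lies above or below $c'\beta_j$. Then $\alpha_j^++\alpha_j^-\le\alpha$. The test that rejects when the interval lies above $c'\beta_j$ has limiting power at least $1-\alpha_{j+1}^-$ at $\beta_{j+1}$. By Lemma 3,

$$
z_{\alpha_j^+}+z_{\alpha_{j+1}^-}\le\tilde\lambda/\sqrt V.
$$

On $(0,1/2]$, the function $x\mapsto z_x$ is nonnegative, decreasing and convex. Summing over $j<m$ therefore gives $2(m-1)z_{\alpha/2}\le m\tilde\lambda/\sqrt V$. Letting $m\to\infty$ and $\tilde\lambda\downarrow\lambda$ yields $\lambda\ge2z_{\alpha/2}\sqrt V$.

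For star-shaped classes, Lemma 1 gives $V_{\sigma_\pm}(c)=V_\sigma(c)+o(1)$. We arrive at the main theorem.

**Theorem 3.** Assume (A1) and (A2), and let $\mathcal F$ be star-shaped. Fix $\alpha\in(0,1/2]$ and $t>0$, and let $V=V_\sigma(c)$ be as in (3).

(i) The minimax risk satisfies
$$\inf_{\hat\theta}\sup_{f\in\mathcal F,\,\|\beta\|\le B}n{\rm E}(\hat\theta-c'\beta)^2=V+o(1).$$

(ii) If a test of $c'\beta=0$ has level $\alpha+o(1)$ uniformly, then its smallest power over $f\in\mathcal F$ and $c'\beta=t/\sqrt n$ is at most $\Phi(t/\sqrt V-z_\alpha)+o(1)$.

(iii) Suppose that, uniformly in $f$ and $\beta$, an interval covers $c'\beta$ with probability at least $1-\alpha-o(1)$ and has length at most $\lambda_n/\sqrt n$ with probability $1-o(1)$. Then $\lambda_n\ge2z_{\alpha/2}\sqrt V-o(1)$.

One library, depending on $\mathcal F$, $\sigma$ and the $\Gamma_i$ but not on $c$, attains all three bounds through $\bar\beta$, the one-sided Wald test and the Wald interval.

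In the setting of Section 1, $w_i=e(1-e)$, and part (i) becomes (1).

**Remark.** Star-shapedness was used only in the last step. For arbitrary $\mathcal F$, the upper bounds hold with $V_{\sigma_+}$. The lower bounds hold with $V_\sigma$ in (i), and with $V_{\sigma_-}$ in (ii) and (iii).

## 4. Examples

### 4.1 Case of a learnable regression

The classical bound is $\sigma^2c'\Gamma^{-1}c$. By (3), $V_\sigma(c)$ is never smaller, and the difference tends to zero if $\sup_uR_\sigma(u)\to0$. Conversely, suppose that the difference tends to zero uniformly in $c$. Taking $c$ proportional to $\Gamma u$ gives $J_\sigma(u)\ge u'\Gamma u/\sigma^2-o(1)$, that is, $R_\sigma(u)=o(1)$. Under the conditions of Theorem 3, the classical bound is therefore uniformly attainable for all $c$ if and only if $\sup_uR_\sigma(u)\to0$.

### 4.2 Case of a bounded regression

Let $\mathcal F=[-\tau\sigma,\tau\sigma]^n$. This is also the class given by 1-Lipschitz functions bounded by $\tau\sigma$ when the $X_i$ are at least $2\tau\sigma$ apart, as can happen in high dimension. Let $r(\tau)$ be the minimax risk for a normal mean in $[-\tau,\tau]$ with unit variance. Coordinatewise estimation and the product of least favorable priors give $R_\sigma(u)=\sigma^2r(\tau)u'\Gamma u$. Hence

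$$
V_\sigma(c)=\frac{\sigma^2c'\Gamma^{-1}c}{1-r(\tau)}.
$$

We compare this with augmented inverse probability weighting for two treatments. Put $W_i=(T_i-e_i)/\{e_i(1-e_i)\}$, and consider estimators $\sum_i\lambda_iW_i(Y_i-\hat m_i)$ with nonrandom weights satisfying $\sum_i\lambda_ix_i=c$. Let each $\hat m_i$ be a square-integrable fit that does not use $(T_i,Y_i)$, as in cross-fitting or leave-one-out fitting.

Take $\beta=0$ and independent symmetric $f_i=\pm\tau\sigma$. The variables $W_iY_i$ are then orthogonal to one another and to every $W_j\hat m_j$. So $n$ times the maximum risk is at least

$$
n\sigma^2(1+\tau^2)\sum_i\frac{\lambda_i^2}{e_i(1-e_i)}\ge\sigma^2(1+\tau^2)c'\Gamma^{-1}c,
$$

by the Cauchy–Schwarz inequality. Bickel (1981) proved that $r(\tau)=1-\pi^2/\tau^2+o(\tau^{-2})$ as $\tau\to\infty$. The ratio of this lower bound to $V_\sigma(c)$ therefore tends to $\pi^2$, whatever method produces the $\hat m_i$. The gain comes from using each unit's own outcome nonlinearly, as in the shift models of Athey et al. (2023).

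### 4.3 Case of many linear confounders

Take a constant effect and a constant propensity score $e$. Let $\mathcal F$ be the ball of radius $b\sqrt n$, with $b>0$, in a subspace whose dimension divided by $n$ tends to $\kappa\in(0,1)$. Pinsker's (1980) theorem for a Euclidean ball gives $R\to\kappa\sigma^2b^2/(\kappa\sigma^2+b^2)$. Hence

$$
e(1-e)V_\sigma\to\sigma^2\,\frac{\kappa\sigma^2+b^2}{\kappa\sigma^2+(1-\kappa)b^2}.
$$

This is strictly smaller than both $\sigma^2+b^2$ and $\sigma^2/(1-\kappa)$. These are the values for no adjustment and for least squares that appear in the power calculations of Wang and Janson (2020).

## 5. Extension

### 5.1 Case of selected effect modifiers

Take two treatments, and let $X$ have rows $x_i'$. For a model $\mathcal M\subset\{1,\ldots,k\}$, the estimand of Ninomiya et al. (2021) is $\beta^{\mathcal M}=(X_{\mathcal M}'X_{\mathcal M})^{-1}X_{\mathcal M}'X\beta$. For a nonrandom $\lambda>0$, let $\hat{\mathcal M}$ be the support of the minimizer of

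$$
\tfrac12\|X\hat\beta-Xb\|^2+\lambda\|b\|_1.
$$

This is their Lasso with $X\hat\beta$ in place of the weighted outcomes. Each event $\{\hat{\mathcal M}=\mathcal M\}$ is a finite union of polyhedra in $\hat\beta$. For a Gaussian vector with known covariance conditioned on such a union, Lee et al. (2016) construct intervals for linear functions of the mean with conditional coverage exactly $1-\alpha$. Let $C_j^{\mathcal M}$ be their interval for $\beta_j^{\mathcal M}$, computed as if $\hat\beta\sim{\rm N}(\beta,\hat\Sigma/n)$.

Under the second law in Theorem 2(i), this Gaussian model holds exactly given $\hat\Sigma$. Passing to the true law changes the mean of any function whose range has length one by at most $\epsilon_n$. This proves the following.

**Corollary 1.** Under the conditions of Theorem 2(i), for every $\mathcal M$ of positive probability and every $j\in\mathcal M$,

$$
\big|{\rm P}(\beta_j^{\mathcal M}\notin C_j^{\mathcal M}\mid\hat{\mathcal M}=\mathcal M)-\alpha\big|\le\frac{\epsilon_n}{{\rm P}(\hat{\mathcal M}=\mathcal M)}.
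$$

Moreover, the false coverage rate satisfies

$$
{\rm E}\,\frac{|\{j\in\hat{\mathcal M}:\beta_j^{\hat{\mathcal M}}\notin C_j^{\hat{\mathcal M}}\}|}{\max(|\hat{\mathcal M}|,1)}\le\alpha+\epsilon_n.
$$

These guarantees require no continuity of $f$, no Gaussian errors and no knowledge of the error variance. Under the conditions of Theorem 3 and with its library, both selection and inference use standard errors that meet the efficiency bound.

### 5.2 Case of an unknown propensity score

Take two treatments with $e_i(\gamma)=1/\{1+\exp(-h_i'\gamma)\}$, where $h_i$ is a function of $X_i$ of fixed dimension. Assume that $\|h_i\|,\|x_i\|,\|\gamma\|\le B$ and $n^{-1}\sum_ih_ih_i'\succeq B^{-1}I$. Assume also that (A1) holds for each such $\gamma$, except that $\gamma$ is unknown. Write $v_i=e_i(1-e_i)$. We make three changes to the construction.

First, let $\check\gamma$ maximize the likelihood over $\|\gamma\|\le B$, and compute $\check\beta$ at $\check\gamma$. Strong concavity gives $\|\check\gamma-\gamma\|\le C\|n^{-1}\sum_ih_i(T_i-e_i)\|$. Also, $\check\beta$ is Lipschitz in $\gamma$ with constant $C(1+\|Y^\circ\|/\sqrt n)$. Both errors therefore satisfy (10). Obtain $(\tilde\beta,\tilde\gamma)$ by adding independent Gaussian noise of standard deviation $n^{-1/2}M^{1/8}$, and compute $Z$ and $\hat D$ at $\tilde\gamma$.

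As in step (a) of Section 3.2, at a cost of $O(M^{-1/8})$ we may treat the errors of $\tilde\beta$ and $\tilde\gamma$ as fixed, with norms at most $n^{-1/2}M^{1/6}$. Writing $\tilde e_i$ and $\tilde v_i$ for the values at $\tilde\gamma$, we have

$$
Z=Y^\circ+m+\Xi\delta+a\omega_0,\qquad m_i=(\tilde e_i-e_i)x_i'\tilde\beta,\qquad\|m\|\le CM^{1/6}.
$$

Second, let $\varphi_i^j=g_i^jx_i-H_jh_i$ be the residual from the $\tilde v_i$-weighted regression of $g_i^jx_i$ on $h_i$. Then $H_j$ is $\mathcal G$-measurable, $\|H_j\|\le CM$ and $\sum_i\tilde v_i\varphi_i^jh_i'=0$. Use

$$
U_j=\frac1n\sum_i\varphi_i^j(T_i-\tilde e_i),\qquad\Omega_{j\tilde j}=\frac1n\sum_i\tilde v_i\varphi_i^j(\varphi_i^{\tilde j})'.
$$

Since $e_i-\tilde e_i=\tilde v_ih_i'(\gamma-\tilde\gamma)+\tilde O(1/n)$, replacing $T_i-\tilde e_i$ by $T_i-e_i$ changes $U_j$ by only $\tilde O(1/n)$. Using $\tilde\gamma$ in place of $\gamma$ changes $\hat D_j$ by $\tilde O(n^{-1/2})$ when $\max_{r,i}|\omega_{ri}|\le M$. Taking residuals can only decrease $\Omega_{jj}$. Step (b) thus holds with $Y^\circ+m$ in place of $Y^\circ$. By (12), whose first remainder is now $\tilde O(1/n)$,

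$$
{\rm E}(U_j\mid\mathcal G)=D_j\delta-H_j\Big(\frac1{an}\sum_iv_i\omega_i^*h_ix_i'\Big)\delta+\tilde O(1/n).
$$

Under the reference law, the matrix in parentheses is $\tilde O(n^{-1/2})$ with probability $1-O(1/n)$. The middle term is then $\tilde O(1/n)$, and step (c) goes through.

In step (d), inequality (13) holds with $f+m$ in place of $f$. In the proof of Lemma 2(ii), the probability of ${\rm dist}(\nu_0,S)\ge t/2$ is also negligible, and $\|m\|\le t/2$. Its conclusion therefore remains true when $\nu_0$ is shifted by $m$. As $\|m\|_u=\tilde O(n^{-1/2})$, the bound in step (d) is unchanged.

Third, build the library from an $M^{-3}$-net of pairs $(u,\gamma)$. Truncated risks are $CM^2$-Lipschitz in $\gamma$ as well, so (17) holds at the true $\gamma$ with probability $1-O(M^{-1/8})$. In the definition of $\bar\beta$ and in (18), replace the cutoff $M$ by $M^{1/20}$. The exceptional probabilities then contribute $O(M^{1/10-1/8})=o(1)$ to the risk. We obtain the last theorem.

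**Theorem 4.** In this logistic setting, Theorem 2(i) and Corollary 1 hold for the modified estimator, with $(\log n)^{-1/8}$ in place of $n^{-1/7}$. If (A2) holds and $\mathcal F$ is star-shaped, the three bounds of Theorem 3, evaluated at the true $\gamma$, are attained uniformly in $\gamma$ without knowing it.

Estimating the propensity score in this model thus has no first-order cost, even when the outcome regression cannot be estimated consistently.

## 6. Conclusion

For linear causal effects and Gaussian errors, we have determined the price of an unknown outcome regression over every star-shaped class that is bounded in mean square. The price is an explicit function of the minimax denoising risk, and it is the same for estimation, one-sided testing and confidence intervals. The propensity score makes inference valid without an outcome model, but the attainable precision is set by how well the outcomes can be denoised.

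The results have several limits. The number of effect coefficients is fixed. Our estimator requires the error distribution to be the same under every treatment, an assumption that inverse probability weighting does not need. The tuning constants were chosen for the proofs, some remainders decrease only logarithmically, and we have not studied finite-sample performance. A nearly minimax denoiser may also be hard to compute.

Finally, Corollary 1 controls conditional coverage only for models whose selection probability is much larger than $\epsilon_n$, and it does not claim that polyhedral intervals are the shortest selective intervals. Theorem 2(i) allows other Gaussian selective procedures to be used in their place. Extending the exact bound to non-Gaussian errors and to a growing number of effect modifiers is left for future work.
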